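\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\title{Continuous symmetry breaking for time series on compact spaces, with an application to persistent cycles of relative abundances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study autoregressions of infinite order in which the parameter of a fixed conditional distribution is a linear filter of the past. We prove that such models can break a continuous symmetry, and we determine the memory needed for this up to a power of the logarithm. For the von Mises autoregression on the circle, all stationary solutions are rotation invariant when the coefficients are $O(k^{-3/2}(\log k)^{1/2})$. In contrast, there are positive decreasing coefficients of size $k^{-3/2}(\log k)^{O(1)}$ for which every stationary path selects a mean direction and keeps it forever. When the state space has no symmetry, translation in time takes over this role. For every analytic family with a monotone mean response, including the Dirichlet and logistic-normal families, coefficients obeying the same upper bound can produce a cycle which never loses its phase, and uncountably many ergodic solutions. The proof is a renormalization argument in which every scale reduces to a diffusion on the circle.
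\end{abstract}

\section{Introduction}

Many time series models for proportions, compositions or directions are built from a parametric family $\{\mu_\theta\}$ on the state space and a bounded mapping $h$, through the specification
\begin{equation}\label{model}
Y_t\mid Y_{t-1},Y_{t-2},\ldots\ \sim\ \mu_{\theta_t},\qquad
\theta_t=A_0+\sum_{k\geq1}A_k\,h(Y_{t-k}).
\end{equation}
Franchi and Truquet \cite{FT} view these models as chains with complete connections. They obtain a unique stationary solution when $\sum_k k|A_k|<\infty$, with no restriction on the size of the coefficients. This allows a polynomial decay $k^{-\kappa}$ with $\kappa>2$. It is then natural to ask how much memory these models can bear, and what goes wrong beyond that point.

On a finite alphabet, the analogous question has a long history. Uniqueness holds if the variations of the kernel are square summable \cite{JO}, are $o(m^{-1/2})$ \cite{JOP}, or are eventually below a suitable multiple of $m^{-1/2}$ \cite{BCJO}. It can fail for a positive continuous kernel \cite{BK}, even with variations in $\ell^{2+\epsilon}$ \cite{BHS}, and a unique solution can have a component of period two \cite{BCJO}. These counterexamples use specially designed majority rules. Hulse \cite{Hulse} proved non-uniqueness for a logit model of the form \eqref{model}, without a polynomial rate; see the discussion in \cite{GGT}. All these constructions rest on a choice between two phases.

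A continuous state space raises a different question, since the model can have a continuous symmetry. Can a noisy direction which is attracted by its own past remain aligned forever? The difficulty is that no barrier separates neighbouring directions. For one-dimensional Gibbs measures with long-range interactions, order of this kind is proved by reflection positivity \cite{FILS}, a tool which is not available for \eqref{model}. A linearized computation for a rotor with power-law memory singles out the exponent $3/2$, see Ding and Cai \cite{DC}. The same exponent governs the exactly linear urn of Hammond and Sheffield \cite{HS}, whose kernel is not positive. We know of no proof of continuous symmetry breaking for a positive kernel of the form \eqref{model}.

We give one here, with coefficients that are optimal up to a power of the logarithm (Theorem \ref{rot}). We also show that the phenomenon needs no symmetry of the state space. Under a mild condition on the family, the series can be made to oscillate at an irrational frequency, and the phase of the oscillation becomes the conserved direction (Theorem \ref{cyc}). In particular, $3/2$ is the critical exponent for both uniqueness and mixing in the models of \cite{FT} on the simplex and the hypercube.

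The idea is the following. Suppose that a model forgets its phase in time $T$ and follows an external signal of size about $T^{-1/2}$. Use as a signal the model's own average over the last $KT$ steps. The new model forgets its phase in time about $K^2T$, and it follows a signal of size about $(K^2T)^{-1/2}$. The step can therefore be repeated indefinitely. That delayed feedback can slow down phase diffusion is known in physics \cite{GRP}, and adding one scale at a time goes back to \cite{BK}. We also use the asymptotic phase of a limit cycle \cite{Guck} and averaging by conditional expectations of the near future \cite{Kurtz}. The main work is to control the step from every initial condition, with losses that do not accumulate.

Section \ref{results} states the results and Section \ref{examples} applies them to specific models. Section \ref{conclusion} lists what remains open. All the proofs are in Section \ref{proofs}.

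\section{Ergodic processes on a compact domain and their symmetries}\label{results}

\subsection{The uniqueness regime}

Let $X$ be a bounded Borel subset of a Euclidean space with a reference measure $\xi$. Let $\mu_\theta=f_\theta\cdot\xi$, $\theta\in\R^{d_1}$, be probability measures, and let $h:X\to\R^{d_2}$ be bounded and measurable. We always assume $\sum_k|A_k|<\infty$ and the following condition.

\begin{description}
\item[A1] The densities are positive. Each compact subset of $\R^{d_1}$ has a complex neighbourhood on which $\theta\mapsto f_\theta(y)$ is holomorphic for every $y$ and $\int|f_\theta|\,d\xi\leq1+C|\Im\theta|^2$.
\end{description}

This holds for smooth exponential families, see Section \ref{examples}. The next statement serves as a benchmark. It transposes the block coupling criterion of \cite{JOP} to our setting.

\begin{prop}\label{uniq}
Model \eqref{model} has an ergodic stationary solution. If $\sum_{k>m}|A_k|=o(m^{-1/2})$, the distribution of the stationary solution is unique.
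\end{prop}

\subsection{Rotations}

Let $X$ be the unit sphere of $\R^d$, $d\geq2$, with the uniform measure $\xi$, and set $h(y)=y_1+iy_2$. For real coefficients $a_k$, consider the von Mises--Fisher autoregression
\begin{equation}\label{vm}
f_\theta(y)\propto\exp\Re\big(\bar\theta\,h(y)\big),\qquad
\theta_t=\sum_{k\geq1}a_k\,h(Y_{t-k})\in\C .
\end{equation}
It is invariant under the rotations of the first two coordinates. For $d=2$, it is the isotropic von Mises autoregression on the circle.

\begin{theo}\label{rot}
\begin{enumerate}
\item If $|a_k|=O\big(k^{-3/2}(\log k)^{1/2}\big)$, every stationary solution of \eqref{vm} is invariant under these rotations.
\item There exist $C,w>0$ and a positive decreasing sequence with
$$C^{-1}k^{-3/2}\log^{-C}(k+2)\leq a_k\leq Ck^{-3/2}\log^{C}(k+2)$$
such that every stationary solution of \eqref{vm} satisfies
$$\Big|\lim_{m\to\infty}\frac1m\sum_{t=0}^{m-1}h(Y_t)\Big|=w\quad\mbox{a.s.}$$
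Hence no ergodic solution is rotation invariant, and for every angle $\vartheta$ there is an ergodic solution with $\E h(Y_0)=we^{i\vartheta}$.
\end{enumerate}
\end{theo}

\paragraph{Notes.}
\begin{enumerate}
\item The first point is a one-sided Mermin--Wagner theorem, proved with the classical slowly varying rotation \cite{Pfister}. It shows that a logarithmic factor is necessary in the second point.
\item The sequence in the second point is a sum of positive geometric sequences. The predictor is thus a superposition of ordinary exponential smoothers.
\end{enumerate}

\subsection{Translations in time}

We return to a general family and ask only that one feature respond monotonically to one direction of the parameter.

\begin{description}
\item[A2] There are vectors $\theta_0,u,v$ such that $x\mapsto\int u'h\,d\mu_{\theta_0+xv}$ is nondecreasing on $\R$ and has a positive derivative at $0$.
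\end{description}

\begin{theo}\label{cyc}
Assume {\bf A1--A2} and set $\omega=2\pi\sqrt2$, $A_0=\theta_0$. There exist $C,w>0$ and real numbers $a_k$ with $|a_k|\leq Ck^{-3/2}\log^C(k+2)$ such that the following holds.
\begin{enumerate}
\item If $A_k=a_kvu'$, then for every stationary solution of \eqref{model},
$$W=\lim_{m\to\infty}\frac1m\sum_{t=0}^{m-1}u'h(Y_t)e^{-i\omega t}$$
is uniformly distributed on the circle of radius $w$. No stationary solution is weakly mixing.
\item If $A_{2k}=a_kvu'$ and $A_{2k-1}=0$ for $k\geq1$, then \eqref{model} has uncountably many ergodic stationary solutions, for which the autocovariance functions of $u'h(Y_t)$ are pairwise different. Again no stationary solution is weakly mixing.
\end{enumerate}
\end{theo}

\paragraph{Note.} The conditional distribution and the link function are given, and only the coefficients are chosen. The bound holds at every lag, and not just for the tail sums.

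\section{Examples of time series models}\label{examples}

Consider an exponential family with Laplace transform $\mathcal Z$, whose natural parameter $\eta(\theta)$ is real-analytic and stays in the interior of the natural domain. For complex $\theta$ near a real compact set,
$$\int|f_\theta|\,d\xi=\mathcal Z(\Re\eta(\theta))\big/|\mathcal Z(\eta(\theta))|.$$
This function is smooth, is at least $1$, and equals $1$ for real $\theta$. So {\bf A1} holds. This covers \eqref{vm} and all the examples below, in which we check {\bf A2} with $\theta_0=0$ and with $u,v$ the first basis vectors.

\subsection{Models on the simplex}

In the Dirichlet model of \cite{FT} with $d$ species, $\theta$ consists of the log-ratios of the conditional mean and the logarithm of the precision. The mapping $h(y)$ consists of $y_1,\ldots,y_{d-1}$ and the entropy of $y$. The function in {\bf A2} is $e^x/(e^x+d-1)$. In the logistic-normal model, $x$ shifts the first Gaussian log-ratio, and $y_1$ has a positive derivative with respect to this log-ratio. We obtain the following.

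\begin{cor}\label{simplex}
In both models, the condition $|A_k|=O(k^{-\kappa})$ implies uniqueness of the stationary solution if $\kappa>3/2$. For no $\kappa<3/2$ does it imply uniqueness, or the existence of a mixing solution.
\end{cor}

\paragraph{Note.} Ecologists distinguish cycles which forget their phase from cycles which remember it, the latter being usually associated with external forcing \cite{NG}. Theorem \ref{cyc} gives phase-remembering cycles with no forcing. Only the past abundances of one species enter the predictor.

\subsection{Models on $[0,1]^d$ and binary series}

For the multivariate beta model of \cite{FT}, with $h(y)=y$ and logarithmic link, the function in {\bf A2} is $e^x/(1+e^x)$. For a logit or probit autoregression on $\{0,1\}$, it is the logistic or Gaussian distribution function. Corollary \ref{simplex} therefore holds for these models too.

\section{Conclusion}\label{conclusion}

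The exponent $3/2$ marks the point at which a linear memory can preserve a direction or a phase against noise. Three questions are not settled here. Our coefficients follow a power law only up to logarithmic factors, and we do not prove order for $a_k=\beta k^{-\kappa}$ with $\kappa<3/2$ and $\beta$ large. Our power of the logarithm is far from the lower bound $1/2$. Finally, on spheres of dimension at least two we treat the rotations of one plane, and not the fully isotropic model.

\section{Proofs of the results}\label{proofs}

\subsection{A perturbation lemma}

Call $x=(x_t)_{0\leq t<m}$ predictable if $x_t$ is a measurable function of $y_0,\ldots,y_{t-1}$. Set $F_x(y)=\prod_tf_{x_t}(y_t)$ and $\|x\|=\sup_y(\sum_t|x_t|^2)^{1/2}$.

\begin{lem}\label{pert}
Let $x,x'$ be real, predictable and bounded by $R$. There is a constant $C$, depending on $R$ but not on $m$, with the following properties.
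\begin{enumerate}
\item If $v$ is complex and predictable and $\|v\|\leq1/C$, then $\int|F_{x+v}|\leq2$.
\item If $|\Phi|\leq1$ and $v$ is real and predictable, the $j$-th derivative of $\lambda\mapsto\int\Phi F_{x+\lambda v}$ at $0$ is bounded by $2j!(C\|v\|)^j$.
\item $d_{TV}(F_x,F_{x'})\leq C\|x-x'\|$, also for $m=\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Integrating from the last variable to the first, {\bf A1} gives $\int|F_{x+v}|\exp(-C\sum_t|v_t|^2)\leq1$. This proves 1. By the theorems of Fubini and Morera, $\int\Phi F_{x+v}$ is then holomorphic in any parameter on which $v$ depends holomorphically. Cauchy's estimates give 2. Integrating the first derivative from $x$ to $x'$ gives 3.
\end{proof}

\subsection{Proof of Proposition \ref{uniq}}

The sequences $(h(Y_{t-k}))_{k\geq1}$ form a Markov chain on a compact product space, and it is Feller by Lemma \ref{pert}. An invariant probability yields a stationary solution. Invariant events coincide a.s.\ with events of the past, so almost every ergodic component of a stationary solution is a solution.

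If two pasts share their last $m$ values, the laws of the next $m$ observations are within $C\sqrt m\sum_{k>m}|A_k|=o(1)$. Fix $\epsilon\in(0,1/2)$ and $m_0\geq1/\epsilon$ such that this is at most $\epsilon/3$ for $m\geq m_0$. Put $m_{j+1}=m_j+\lceil\epsilon m_j\rceil$. By positivity and compactness, the first $m_0$ observations from any two pasts can be made equal with probability at least some $\pi_0>0$. Choose $J$ with $\pi_0[(1-\epsilon/3)(1+\epsilon)]^J\geq1/\epsilon$.

Couple two stationary solutions from time $0$ on by successive trials. A trial uses maximal couplings on $[0,m_0),[m_0,m_1),\ldots,[m_{J-1},m_J)$, and is stopped after the first block containing a disagreement. Its length is bounded and has conditional mean at least $m_0/\epsilon$. A trial of length $l$ contains at most $m_0+2\epsilon l$ disagreements. By the martingale law of large numbers, disagreements have upper density at most $3\epsilon$. By stationarity, the laws of $k$ consecutive observations are within $3k\epsilon$. Let $\epsilon\to0$. \qed

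\subsection{Proof of the first point of Theorem \ref{rot}}

Fix an angle $\vartheta$, an integer $m\geq3$ and $H\geq1$. For $j\geq0$, put $j'=\max(j,m)$ and
$$\psi_{-j}=\vartheta\,\big(1-(\log\log j'-\log\log m)/H\big)_+ .$$
For $t\leq0$, let $Y'_t$ be $Y_t$ rotated by $\psi_t$. The two processes agree in the remote past. The conditional parameter of $Y'_t$ is $\sum_ka_ke^{i(\psi_t-\psi_{t-k})}h(Y'_{t-k})$. At $t=-j$, it differs from the one prescribed by \eqref{vm} by at most
$$\frac{|\vartheta|}{H\log j'}\sum_k|a_k|\log(1+k/j')\leq\frac{C}{H\sqrt{j'\log j'}},$$
and it does not differ at all if $\log\log j'\geq H+\log\log m$. The squares of these differences sum to $O(1/H)$. By Lemma \ref{pert}, the law of $(Y_{-m},\ldots,Y_0)$ is within $O(H^{-1/2})$ of its rotation by $\vartheta$. Let $H\to\infty$. \qed

\subsection{The induction}\label{induction}

We prove the two remaining statements together.

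\emph{Case I} is Theorem \ref{rot}. Here $\mu_x$ is indexed by $x\in\C$, $h$ is complex, $\omega=0$ and $\langle z\rangle=z$. The family is equivariant under rotations and under complex conjugation.

\emph{Case II} is Theorem \ref{cyc}. We write $\mu_x$ for $\mu_{\theta_0+xv}$, and $h$ for $u'h$, rescaled so that $|h|\leq1$. Here $\omega=2\pi\sqrt2$ and $\langle z\rangle=\Re z$.

Set $h_t=h(Y_t)$, $e_t=e^{i\omega t}$, $\eta_t=h_t\bar e_t$ and $\F_t=\sigma(Y_j,\,j<t)$. A \emph{past} is a sequence $p=(h_t)_{t<0}$ in the closed unit disc (Case I) or in $[-1,1]$ (Case II). The past seen from time $t$ is denoted by $p^t$.

Consider a triple $(a,c,T)$, where $a$ is a real summable sequence, $c\in\C\setminus\{0\}$ (with $c>0$ in Case I) and $T\geq1$ is an integer. For $|z|\leq3$, the \emph{forced model} $Q_{p,z}$ is the law of $(Y_t)_{t\geq0}$ with past $p$ and parameters
$$x_t=\sum_{k\geq1}a_kh_{t-k}+\langle cze_t\rangle .$$
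Given $\F_t$, the shifted process has law $Q_{p^t,ze_t}$. The \emph{response function} is
$$M(z)=\frac1{2\pi}\int_0^{2\pi}e^{-i\varphi}\,Q_{0,ze^{i\varphi}}(\eta_T)\,d\varphi .$$
It satisfies $|M|\leq1$ and $M(e^{i\varphi}z)=e^{i\varphi}M(z)$.

Let $K=K_n=n^{20B}$. The positive constants $c_*,r_*,\gamma_*,C_*$ will be fixed first, then the large integer $B$, and then the large integer $n_0$. We say that $(a,c,T)$ has \emph{level} $n\geq n_0$ if the following conditions hold.

\begin{description}
\item[H1] $T\leq\exp(n^{3/2})$, $|c|\sqrt T\leq n^8$, and $\sum_{k>t}|a_k|\leq4(c_*-|c|)e^{-n^2t/T}$ for $t\geq0$.
\item[H2] For all $p,p'$ and $|z|\leq3$, the laws of $(Y_t)_{t\geq T}$ under $Q_{p,z}$ and $Q_{p',z}$ are within $e^{-n^2}$ in total variation.
\item[H3] There is $r\in[r_*+1/n,1]$ such that, for $0\leq\rho\leq3$,
$$\Re M(\rho)-\rho=\rho(r-\rho)\gamma(\rho)\ \mbox{ with }\gamma\geq\gamma_*,\qquad|\partial_\rho\Im M(\rho)|\leq K^{-1/20}.$$
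\item[H4] Let $\ell=K^{1/10}T$. For all $p$ and $z=re^{i\vartheta}$, the $L^2(Q_{p,z})$-norm $S$ of
$$|c|\,\ell^{-1/2}\sum_{t<\ell}\Im\big[e^{-i\vartheta}(\eta_t-M(z))\big]$$
satisfies $|\log S|\leq C_*-1/n$.
\end{description}

\paragraph{Conventions.} Until the end of Section \ref{stepproof}, constants $C$ do not depend on $n$ or $B$. The symbol $\Lambda$ denotes a quantity bounded by $n^C$. It is used finitely many times, and we choose $B$ so that always $\Lambda\leq K^{1/1000}$.

A quantity is \emph{negligible} if it is at most $e^{-n^2/C}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Put $L=KT$. Since $\log L=O(n^{3/2})$, multiplication by a fixed power of $L$ preserves negligibility. All our time horizons and random variables are bounded by such powers. We therefore discard negligible events without comment, and set to zero any variable which is undefined on them.

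Besides Azuma's inequality, we use two classical facts. The Landau--Kolmogorov inequality on an interval of fixed length reads
\begin{equation}\label{LK}
\|f'\|_\infty\leq C\big(\|f\|_\infty+\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}\big).
\end{equation}
In Case II, Koksma's inequality and the discrepancy bound for quadratic irrationals \cite{KN} give, for a $2\pi$-periodic function $f$ of mean zero,
\begin{equation}\label{koksma}
\Big|\sum_{t<m}f(\varphi+\omega t)\Big|\leq C\,\mathrm{Lip}(f)\log(2m).
\end{equation}

\begin{lem}\label{base}
The constants can be chosen, with $\gamma_*\leq1/6$, so that $(0,c_*,1)$ has level $n$ for all large $n$.
\end{lem}

\begin{proof}
Conditions {\bf H1--H2} are immediate. We have $M(\rho)=M_0(c_*\rho)$, where $M_0(x)=\int h\,d\mu_x$ in Case I and
$$M_0(x)=\frac1{2\pi}\int_0^{2\pi}\Big(\int h\,d\mu_{x\cos\varphi}\Big)\cos\varphi\,d\varphi$$
in Case II. This function is real, smooth, odd, bounded and nondecreasing, with $M_0'(0)>0$.

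Let $\phi(x)=x-\log M_0(e^x)$. It is bounded on $(-\infty,0]$ and tends to $+\infty$ at $+\infty$. The function $1-\phi'$ is nonnegative and integrable on $[0,\infty)$. So the image under $\phi$ of $\{x\geq0:\phi'(x)\leq0\}$ has finite measure. Choose $\log c_*$ outside this image and larger than $\sup_{x\leq0}\phi$. Then $\phi'>0$ at every solution of $\phi=\log c_*$, so there is exactly one solution. In other words, $M'(0)>1$ and $M$ has a single positive fixed point $r\leq1$, with $M'(r)<1$. This gives {\bf H3} with $r_*=r/2$.

The observations are independent. In Case I, $S$ is a positive constant. In Case II, \eqref{koksma} shows that $S^2$ converges, uniformly in $\vartheta$ as $\ell\to\infty$, to
$$\frac{c_*^2}{2\pi}\int_0^{2\pi}\sin^2\varphi\ \mathrm{Var}_{\mu_{c_*r\cos\varphi}}(h)\,d\varphi>0.$$
This gives {\bf H4} for a suitable $C_*$.
\end{proof}

\begin{prop}\label{step}
Let $(a,c,T)$ have level $n$. There are $\alpha\in1+i\R$, $c^+$ and $T^+$ such that, with
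$$q=1-\alpha/L,\qquad a_k^+=a_k+L^{-1}\Re(cq^{k-1}e_k),$$
the triple $(a^+,c^+,T^+)$ has level $n+1$. Moreover:
\begin{enumerate}
\item $|\alpha-1|\leq2K^{-1/20}$, $|c^+|\leq|c|/2$, $|c|\geq L^{-1/2}$ and $K^{1/2}L\leq T^+\leq K^2L$. In Case I, $\alpha=1$ and $c^+>0$.
\item In every forced model of the new triple, $|L^{-1}\sum_{k\geq1}q^{k-1}\eta_{T^+-k}|$ is w.o.p.\ within $2K^{-2/5}$ of $r$.
\end{enumerate}
\end{prop}

The proof occupies Sections \ref{feedback} to \ref{stepproof}.

\subsection{The feedback model}\label{feedback}

Let $\pi$ be the law of $T+\mathrm{Bin}(n^6T,1/2)$ and let $N=(n^6+2)T$. The variable $\tilde\eta_t=\sum_j\pi_j\eta_{t+j}$ is $\F_{t+N}$-measurable.

\begin{lem}\label{resp}
Under {\bf H1--H2}, the derivatives of $M$ of order at most $8$ are bounded by $\Lambda$, and $Q_{p,z}(\tilde\eta_0)-M(z)$ is negligible.
\end{lem}

\begin{proof}
The first claim follows from Lemma \ref{pert} and $|c|\sqrt T\leq n^8$. Put $\Phi(\varphi)=e^{-i\varphi}Q_{0,ze^{i\varphi}}(\eta_T)$. By {\bf H2}, $Q_{p,z}(\eta_{T+j})=\Phi(\omega j)+O(e^{-n^2})$. In Case I, $\Phi$ is constant.

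In Case II, Lemma \ref{pert} extends $\Phi$ to a bounded holomorphic function on $|\Im\varphi|\leq1/(C\sqrt T)$. Its $k$-th Fourier coefficient is therefore $O(e^{-|k|/(C\sqrt T)})$. For $k\neq0$, the binomial average multiplies this coefficient by a factor of modulus
$$|\cos(\pi k\sqrt2)|^{n^6T}\leq\exp\big(-n^6T/(Ck^2)\big).$$
One of $|k|/\sqrt T$ and $n^6T/k^2$ is at least $n^2$. The sum over $k\neq0$ is thus negligible, and the term $k=0$ is $M(z)$.
\end{proof}

Put $\nu_0=\Im M(r)/r$, so that $|\nu_0|\leq K^{-1/20}$. The vector field
$$V(z)=M(z)-(1+i\nu_0)z$$
vanishes on the circle $|z|=r$. Let $\nu\in\R$ and $\varepsilon\in\C$ satisfy $|\nu|+|\varepsilon|\leq K^{-9/10}$. For $|z|\leq2$, the \emph{feedback model} $P_{p,z}$ is defined by $Z_0=z$ and
\begin{equation}\label{fb}
x_t=\sum_{k\geq1}a_kh_{t-k}+\langle cZ_te_t\rangle,\qquad
Z_{t+1}=Z_t+\frac{\eta_t-\alpha Z_t+\varepsilon}{L},
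\end{equation}
where $\alpha=1+i(\nu_0+\nu)$. With $\zeta_t=\eta_t-M(Z_t)$, the recursion reads
\begin{equation}\label{euler}
Z_{t+1}-Z_t=L^{-1}\big(V(Z_t)+\zeta_t+\varepsilon-i\nu Z_t\big).
\end{equation}
Since $q=1-\alpha/L$ satisfies $|q|\leq1-2/(3L)$, we have $|Z_t|\leq2$ and $|x_t|\leq4c_*$. Restarting at time $t$ gives the same model with $(p,z,\varepsilon)$ replaced by $(p^t,Z_te_t,\varepsilon e_t)$. So all the estimates below also hold conditionally from a stopping time.

Lemma \ref{pert} has the following consequences.
\begin{description}
\item[(a)] For the first $N$ observations, $d_{TV}(P_{p,z},Q_{p,z'})\leq\Lambda(|z-z'|+1/K)$, because $|Z_t-z|\leq\Lambda/K$ for $t\leq N$.
\item[(b)] If $p,p'$ share their last $T$ values, then for the whole future $d_{TV}(P_{p,z},P_{p',z'})$ is at most $\Lambda\sqrt K|z-z'|$ plus a negligible term. Indeed, for given observations the parameters differ by $\langle cq^t(z-z')e_t\rangle+O(e^{-n^2(1+t/T)})$.
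\end{description}
From (a) and Lemma \ref{resp},
\begin{equation}\label{avg}
\E[\tilde\eta_t\mid\F_t]=M(Z_t)+O(\Lambda/K).
\end{equation}

Set $\zeta_t^*=\tilde\eta_t-\E[\tilde\eta_t\mid\F_t]$. Let $\lambda_t$ be $\F_t$-measurable real-linear maps on $\C$, of norm at most $\lambda_*\leq\Lambda$, with $\sum_{t<m}\|\lambda_{t+1}-\lambda_t\|\leq\Lambda(1+m/L)$. Shifting the summation index to replace $\eta_t$ by $\tilde\eta_t$, and using \eqref{avg}, we get
\begin{equation}\label{noise1}
\frac1L\sum_{t<m}\lambda_t\zeta_t=\frac1L\sum_{t<m}\lambda_t\zeta_t^*+O\Big(\Lambda\frac{1+m/L}K\Big).
\end{equation}
The last sum splits into $N$ martingales, according to the residue of $t$ modulo $N$. It is centred, and Azuma's inequality gives
\begin{equation}\label{noise2}
\Big|\frac1L\sum_{t<m}\lambda_t\zeta_t^*\Big|\leq\Lambda\lambda_*\sqrt{\frac{1+m/L}K}\quad\mbox{w.o.p.}
\end{equation}

On the annulus $r/2\leq|z|\leq2$, define the \emph{phase}, modulo $2\pi$, by
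$$\Theta(\rho e^{i\vartheta})=\vartheta-\int_r^\rho\frac{\Im V(x)}{x\Re V(x)}\,dx .$$
The numerator and the denominator both vanish at $r$. After division by $r-x$, the denominator is bounded below by {\bf H3}. So the derivatives of $\Theta$ of order at most $6$ are bounded by $\Lambda$. Direct computation gives
\begin{equation}\label{phase}
d\Theta_z(V(z))=0,\qquad d\Theta_z(iz)=1,\qquad d\Theta_{re^{i\vartheta}}(y)=\Im(\beta e^{-i\vartheta}y),
\end{equation}
where $\beta=1/r+i\,\partial_\rho\Theta(r)=1/r+O(K^{-1/20})$. In Case I, $M$ is real on $\R$, so $\nu_0=0$, $\Theta=\arg$ and $\beta=1/r$.

Finally, we set
$$\delta=K^{-2/5},\qquad\mathcal T=\{z:\ ||z|-r|\leq\delta\},\qquad b=K^{1/5}L,\qquad t_1=K^{1/2}L.$$

\subsection{Attraction to the circle}

\begin{lem}\label{attr}
For every initial condition, w.o.p.\ $Z_t\in\mathcal T$ for $t_1\leq t\leq L^3$. If $z\in\mathcal T$, then w.o.p.\ $|Z_t-re^{i\Theta(z)}|\leq\Lambda\delta$ for $t\leq2b$.
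\end{lem}

\begin{proof}
\emph{Starting away from the origin.} Suppose that $|z|\geq\delta$. By \eqref{noise1} and \eqref{noise2}, applied to its last $n^2L$ terms,
$$R_t=L^{-1}\sum_{j<t}(1-1/L)^{t-1-j}\zeta_j$$
is w.o.p.\ bounded by $\Lambda K^{-1/2}$ for all $t\leq L^3$. By \eqref{euler}, the increments of $Z_t-R_t$ are $L^{-1}(V(Z_t-R_t)+O(\Lambda K^{-1/2}))$. As long as $\rho_t=|Z_t-R_t|$ is at least $\delta/2$, we obtain
$$\rho_{t+1}-\rho_t=L^{-1}\big(\rho_t(r-\rho_t)\gamma(\rho_t)+O(\Lambda K^{-1/2})\big).$$
The error is less than half the main term when $|\rho_t-r|\geq\delta/4$, and the steps are $O(1/L)$. Hence $\rho_t$ moves monotonically into $[r-\delta/2,r+\delta/2]$ within $CL\log K\leq nL$ steps, and stays there. So $Z_t\in\mathcal T$ for $nL\leq t\leq L^3$.

If $z\in\mathcal T$, the same argument gives $||Z_t|-r|\leq2\delta$ from the start. By \eqref{euler} and \eqref{phase},
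\begin{equation}\label{inc}
\Theta(Z_m)-\Theta(z)=\frac1L\sum_{t<m}d\Theta_{Z_t}(\zeta_t+\varepsilon-i\nu Z_t)+O(\Lambda m/L^2).
\end{equation}
Apply \eqref{noise1} and \eqref{noise2} to the weights $d\Theta_{Z_t}$, replaced by zero once $||Z_t|-r|$ has exceeded $2\delta$. The right-hand side is $O(\Lambda\delta)$ for $m\leq2b$, which proves the second claim.

\emph{Leaving the origin.} By equivariance, $V(z)=\lambda z+O(\Lambda|z|^2)$, where $\lambda\in\C$ satisfies $\Re\lambda\geq r\gamma_*$ and $|\lambda|\leq\Lambda$. For $|z|<2\delta$, let $P(z)$ be the probability that $|Z_t|$ reaches $2\delta$ by time $nL$. Let $\tau$ be the minimum of this hitting time and $nL$. By \eqref{euler} and \eqref{noise1},
$$\E\big[(1+\lambda/L)^{-\tau}Z_\tau\big]=z+O(\Lambda\delta^2).$$
The variable in brackets has modulus at most $3\delta$, and at most $e^{-n/C}$ if $2\delta$ is not reached. Therefore $3\delta P(z)\geq|z|-\Lambda\delta^2$.

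Now let $|z|<\delta$ and $z_\pm=z\pm K^{-2/3}$. Since $|z_+|+|z_-|\geq2K^{-2/3}$, we get $P(z_+)+P(z_-)\geq K^{-4/15}/3$. Let $E$ be the set of observation sequences for which the recursion started at $z$ reaches modulus $\delta$ by time $nL$. For given observations, the recursions started at $z$ and $z_\pm$ differ by less than $\delta$. So $P_{p,z_\pm}(E)\geq P(z_\pm)$. The second derivative of $z\mapsto P_{p,z}(E)$, for this fixed set $E$, is at most $\Lambda K$ by Lemma \ref{pert}. Hence
$$2P_{p,z}(E)\geq K^{-4/15}/3-\Lambda K^{-1/3}\geq2K^{-1/3}.$$
One of $\lceil n^2K^{1/3}\rceil$ successive attempts succeeds w.o.p. The first part of the proof then applies, and the total time is less than $t_1$.
\end{proof}

\subsection{Diffusion of the phase}

For $z\in\mathcal T$, let $\Delta=\Theta(Z_b)-\Theta(z)$. By Lemma \ref{attr}, this is w.o.p.\ a well-defined real number of size at most $\Lambda\delta$.

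\begin{lem}\label{diff}
There are real numbers $\Omega,s=O(\Lambda/K)$, depending only on the triple, such that for $z\in\mathcal T$ and $\vartheta=\Theta(z)$,
$$\E\Delta=\frac bL\Big(\Omega-\nu+\Im(\beta\varepsilon e^{-i\vartheta})+O(K^{-9/8})\Big),\qquad
\E\Delta^2=\frac bL\big(s+O(K^{-9/8})\big).$$
In Case I, $\Omega=0$.
\end{lem}

\begin{proof}
On the disc $|y-r|\leq r/4$, let $\psi$ be either the branch of $\Theta$ vanishing at $r$, or its square. In both cases $d\psi(V)=0$. For $|y-r|\leq r/8$, set
$$H(p,y,\varphi)=L\sum_j\pi_j\,P_{p,ye^{i\varphi}}\big[\psi(Z_{j+1}e^{-i\varphi})-\psi(Z_je^{-i\varphi})\big],$$
computed with $\nu=\varepsilon=0$. This function has three properties.
\begin{itemize}
\item By Taylor's formula and \eqref{avg}, $H=d\psi_y(V(y))+O(\Lambda/K)=O(\Lambda/K)$.
\item For given observations, $L$ times the bracket has derivatives in $(y,\varphi)$ bounded by $\Lambda$ up to order four. By Lemma \ref{pert}, so does $H$. Then \eqref{LK} gives $|\nabla_{y,\varphi}H|\leq\Lambda K^{-3/4}$ for $|y-r|\leq r/16$.
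\item By (b), $H$ changes negligibly when $p$ is modified outside its last $T$ values.
\end{itemize}
Put $U_t=Z_te^{-i\vartheta}$ and $\varphi_t=\vartheta+\omega t$. We have $\psi(U_0)=0$, and $\psi(U_b)$ is $\Delta$ or $\Delta^2$. Shifting the summation index gives
$$\psi(U_b)=\sum_{t<b}\sum_j\pi_j\big(\psi(U_{t+j+1})-\psi(U_{t+j})\big)+O(\Lambda/K).$$
Over $N$ steps, $\nu$ and $\varepsilon$ displace $Z$ by at most $\Lambda K^{-19/10}$ for given observations. They also change the law of these observations by at most $\Lambda K^{-19/10}$. Hence $L$ times the conditional mean of the $t$-th term, given $\F_t$, equals
$$H(p^t,U_t,\varphi_t)+d\psi_{U_t}(\varepsilon e^{-i\vartheta}-i\nu U_t)+O(\Lambda K^{-19/10}).$$
Since $|U_t-r|\leq\Lambda\delta$, replacing $U_t$ by $r$ costs $O(\Lambda K^{-23/20})$. The second term then becomes $\Im(\beta\varepsilon e^{-i\vartheta})-\nu$ for the first choice of $\psi$, and $0$ for the second.

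For $t\geq2T$, condition on $\F_{t-2T}$. By (a), the law of the next $2T$ observations is within $\Lambda\delta$ of the forced model with amplitude $re^{i\varphi_{t-2T}}$. By {\bf H2} and the third property, we may then replace the past by $0$. Thus
$$\E H(p^t,r,\varphi_t)=\Gamma(\varphi_t)+O(\Lambda\delta/K),\qquad
\Gamma(\varphi)=Q_{0,re^{i(\varphi-2\omega T)}}\big[H(p^{2T},r,\varphi)\big].$$
We have $|\Gamma|\leq\Lambda/K$ and $\mathrm{Lip}(\Gamma)\leq\Lambda K^{-3/4}$. In Case I, $\Gamma$ is constant. In Case II, \eqref{koksma} and $b\geq K$ show that $b^{-1}\sum_{t<b}\Gamma(\varphi_t)$ is within $K^{-5/4}$ of the mean of $\Gamma$.

Define $\Omega$ and $s$ as this mean for the two choices of $\psi$. All the errors add up to at most $(b/L)\Lambda K^{-23/20}\leq(b/L)K^{-9/8}$. In Case I, conjugation changes the sign of $\arg$, so $\Omega=0$.
\end{proof}

The next lemma transfers {\bf H4} to $s$ with almost no loss.

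\begin{lem}\label{size}
We have $s\geq1/(\Lambda K)$, and $\mathcal N=|c|\sqrt{sL}/|\beta|$ satisfies
$$|\log\mathcal N|\leq C_*-1/n+\Lambda K^{-1/20}.$$
\end{lem}

\begin{proof}
Take $z=r$ and $\nu=\varepsilon=0$. For $t\leq b$, the form $d\Theta_{Z_t}$ is within $O(K^{-1/20})$ of $|\beta|\Im$. By \eqref{noise1}, \eqref{noise2} and \eqref{inc},
$$\Delta=\frac{|\beta|}L\sum_{t<b}\Im\zeta_t^*+O(\Lambda K^{-1/20}\delta).$$
Cut $[0,b)$ into intervals of length $\ell$, and let $X_j$ be the sum of $\Im\zeta_t^*$ over the $j$-th one. Terms at distance at least $N$ are orthogonal, so $\E(\sum_jX_j)^2=\sum_j(\E X_j^2+O(N^2))$.

Up to $O(N+\Lambda\delta\ell)=O(\Lambda T)$, the variable $X_j$ is the sum of $\Im(\eta_t-M(r))$ over its interval. This sum is bounded by $2\ell$. By Lemma \ref{pert}, the conditional law of the observations in the interval is within $\Lambda\delta K^{1/20}$ of the forced model with amplitude $re_{j\ell}$. Thus {\bf H4} gives
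$$\|X_j\|_2=S_j\sqrt\ell/|c|+O\big(\Lambda K^{-1/20}\sqrt{T\ell}\big),\qquad|\log S_j|\leq C_*-1/n.$$
As $1/|c|\geq\sqrt T/\Lambda$ and $\delta=\sqrt{Tb}/L$, all the relative errors are $O(\Lambda K^{-1/20})$. So
$$\E\Delta^2=\frac{b\,|\beta|^2S^2}{L^2|c|^2}\big(1+O(\Lambda K^{-1/20})\big),$$
where $S^2$ is the average of the $S_j^2$. Comparison with Lemma \ref{diff} proves both claims.
\end{proof}

\subsection{Merging two paths with the same phase}

\begin{lem}\label{merge}
Let $z,z'\in\mathcal T$ have phases within $\delta^2$ of each other. For all $p,p'$, the laws of $(Y_t)_{t\geq b}$ under $P_{p,z}$ and $P_{p',z'}$ are within $1/4$.
\end{lem}

\begin{proof}
Let $m\in[nL,2nL]$ be a multiple of $N$ and let $z_*=re^{i\Theta(z)}$. By Lemma \ref{attr}, both paths stay within $\Lambda\delta$ of $z_*$ up to time $b$.

Couple the observations on the successive blocks $I_j=[jN,(j+1)N)$. If they agreed at the last $T$ times of the previous block, use a maximal coupling of the whole block. Otherwise, use a maximal coupling of its last $T$ coordinates, and complete each block from its own conditional law. The coupling fails with probability at most $\Lambda\delta$. In the first case, this follows from (a) and {\bf H1}. In the second, it follows from (a) and {\bf H2}. So for $j\geq1$, the probability of a disagreement in $I_j$ is at most $\Lambda\delta$.

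Let $\mathcal G_j$ be generated by both sequences before time $jN$, and let $X_j=\sum_{t\in I_j}(\tilde\eta_t-\tilde\eta_t')$. This variable is $\mathcal G_{j+2}$-measurable, and $\E|X_j|^2\leq\Lambda\delta N^2$ for $j\geq1$. Given $\mathcal G_j$, each sequence still follows its own model, so \eqref{avg} gives
$$\E[X_j\mid\mathcal G_j]=\sum_{t\in I_j}\big(M(Z_t)-M(Z_t')\big)+O(\Lambda N/K).$$
Separating even and odd $j$ yields two martingales. For $m'\leq m$, we deduce
\begin{equation}\label{small}
\frac1L\Big\|\sum_{t<m'}(\zeta_t-\zeta_t')\Big\|_2\leq\frac\Lambda L\big(N+\sqrt{\delta Nm}+m/K\big)\leq\Lambda K^{-7/10}.
\end{equation}
With $J=dV_{z_*}$, equation \eqref{euler} gives
$$Z_{t+1}-Z_{t+1}'=(I+J/L)(Z_t-Z_t')+L^{-1}\big(\zeta_t-\zeta_t'+O(\Lambda\delta^2)\big).$$
The eigenvalues of $J$ are $0$ and $-r\gamma(r)$. We have $J(iz_*)=0$, and differentiating \eqref{phase} gives $d\Theta_{z_*}\circ J=0$. So the spectral projection on the kernel of $J$ is $\Pi y=d\Theta_{z_*}(y)\,iz_*$, and
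$$(I+J/L)^t=\Pi+(1-r\gamma(r)/L)^t(I-\Pi).$$
By assumption, $|\Pi(z-z')|\leq\Lambda\delta^2$. Summation by parts and \eqref{small} now give $\E|Z_m-Z_m'|\leq\Lambda K^{-7/10}$. By (b), the laws of the observations from time $m$ on are within $\Lambda\delta+\Lambda K^{-1/5}\leq1/4$.
\end{proof}

\subsection{Proof of Proposition \ref{step}}\label{stepproof}

\paragraph{The new triple.} Choose $\nu=\Omega$, which fixes $\alpha$ and $a^+$. Put
$$G=n^3,\quad D=\frac Ls,\quad T_1=\lceil n^5D\rceil,\quad T^+=2n^3T_1,\quad
c^+=\frac{c\,sG\,\bar\alpha}{2\beta\alpha|\alpha|}.$$
Then $KL/\Lambda\leq D\leq\Lambda KL$, and
\begin{equation}\label{cplus}
|c^+|\sqrt D=G\mathcal N/(2|\alpha|).
\end{equation}
For $|z|\leq3$, set $\varepsilon=\alpha c^+z/c=O(\Lambda/K)$ and
$$Z_t=\frac\varepsilon\alpha+\frac1L\sum_{k\geq1}q^{k-1}\eta_{t-k}.$$
This process satisfies \eqref{fb} and $|Z_0|\leq2$. So the forced model $Q^+_{p,z}$ of the new triple is exactly the feedback model $P_{p,Z_0}$. Point 2 of the proposition follows from Lemma \ref{attr}, and point 1 from Lemmas \ref{diff} and \ref{size}.

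\paragraph{Condition H1.} We have $T^+\leq K^3T\leq\exp((n+1)^{3/2})$, and $|c^+|\sqrt{T^+}\leq Cn^7$ by \eqref{cplus}. The last requirement follows from
\begin{equation}\label{tail}
\sum_{k>t}|a_k^+|\leq(4c_*-2|c|)\,e^{-2t/(3L)}.
\end{equation}

\paragraph{The limiting diffusion.} Put $g=G|z|$ and $\vartheta_0=\arg z-\arg\alpha$, with any choice of $\arg z$ if $z=0$. Let $\Phi_t=\Theta(Z_t)-\vartheta_0$. Our choices give $\Im(\beta\varepsilon e^{-i\Theta(Z_t)})=-\frac12sg\sin\Phi_t$. Consider the generator
$$\mathcal L\chi(\vartheta)=\tfrac12\big(\chi''(\vartheta)-g\sin\vartheta\,\chi'(\vartheta)\big).$$
Its invariant law is the von Mises law $\varpi(d\vartheta)=e^{g\cos\vartheta}d\vartheta/(2\pi I_0(g))$. Suppose that $\chi$, $\chi'$, $\chi''$ and $\mathrm{Lip}(\chi'')$ are bounded by $\Lambda$. On $\{Z_t\in\mathcal T\}$, Lemma \ref{diff} and Taylor's formula give
\begin{equation}\label{ito}
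\E\big[\chi(\Phi_{t+b})-\chi(\Phi_t)\mid\F_t\big]=\frac bD\big(\mathcal L\chi(\Phi_t)+O(\Lambda K^{-1/8})\big).
\end{equation}

For a periodic Lipschitz function $f$, the equation $\mathcal L\chi=f-\varpi(f)$ has a periodic solution, given by
$$\chi'(\vartheta)=2e^{-g\cos\vartheta}\int_{-\pi}^\vartheta\big(f(x)-\varpi(f)\big)e^{g\cos x}dx+\lambda\,\frac{e^{-g\cos\vartheta}}{I_0(g)},$$
where $\lambda$ makes the mean of $\chi'$ zero. The integral over $[-\pi,\pi]$ vanishes. Integrating from the nearer endpoint therefore shows that the first term, and hence $\lambda$, is $O(\|f\|_\infty)$. So $\|\chi'\|_\infty\leq C\sqrt G\,\|f\|_\infty$. If $\|f\|_\infty+\mathrm{Lip}(f)\leq\Lambda$, the equation then shows that \eqref{ito} applies. Summing it over $t$, we get
\begin{equation}\label{erg}
\frac1m\sum_{t_1\leq t<m}\E f(\Phi_t)=\varpi(f)+O\big(\Lambda K^{-1/8}+\Lambda D/m\big),\qquad D\leq m\leq L^3.
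\end{equation}
Summing the recursion in \eqref{fb} and using Lemma \ref{attr}, we also have, w.o.p.\ and for the same $m$,
\begin{equation}\label{sum}
e^{-i\arg z}\sum_{t<m}\eta_t=|\alpha|r\sum_{t_1\leq t<m}e^{i\Phi_t}+O(t_1+\Lambda\delta m).
\end{equation}

\paragraph{Condition H2.} Run two independent copies from two arbitrary pasts. From time $t_1$ on, lift $U=\Phi-\Phi'$ to the real line, starting in $[0,2\pi)$. On this interval, the generator of the pair maps $U(2\pi-U)$ to
$$-2-g(\pi-U)\tan(U/2)\,(\cos\Phi+\cos\Phi')\leq-2+f(\Phi)+f(\Phi'),$$
where $f=2g\max(-\cos,0)$. We used $0\leq(\pi-U)\tan(U/2)\leq2$. Since $xe^{-x}\leq1/e$ and $I_0\geq1$, we have $\varpi(f)\leq1/e$. Let $\mathcal L\chi=f-\varpi(f)$ with $\chi(0)=0$. Then
$$U(2\pi-U)-\chi(\Phi)-\chi(\Phi')$$
is $O(n^{9/2})$, and its generator is at most $-2+2/e$. By independence, the analogue of \eqref{ito} holds for the pair. So this quantity decreases in conditional mean by at least $b/D$ per block of length $b$, as long as $U\in(0,2\pi)$ at the start of the block.

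By optional stopping and Markov's inequality, $U$ leaves $(0,2\pi)$ before time $T_1-b$ with probability at least $3/4$. Its one-step increments are at most $\Lambda/L\leq\delta^2$, so Lemma \ref{merge} applies at the exit time. Thus, for any two pasts, the laws of $(Y_t)_{t\geq T_1}$ are within $1/2$.

Now take $n^3$ successive windows of length $2T_1$, and couple their second halves maximally until the first success. After a success, the two futures are within $C\sqrt L\,e^{-2T_1/(3L)}$, by \eqref{tail} and Lemma \ref{pert}. Adding the probability $2^{-n^3}$ of no success, we remain below $e^{-(n+1)^2}$.

\paragraph{Condition H3.} Lemma \ref{resp} now applies to the new triple. It shows that $L^{-3}\sum_{t<L^3}\E\eta_t=M^+(z)+O(\Lambda/K)$. Let $\mathcal I=I_1/I_0$, so that $\int e^{i\vartheta}d\varpi=\mathcal I(g)$. From \eqref{erg} and \eqref{sum},
\begin{equation}\label{bessel}
M^+(\rho)=|\alpha|r\,\mathcal I(G\rho)+O(\Lambda K^{-1/8}),\qquad0\leq\rho\leq3.
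\end{equation}
The error vanishes at $0$, and its second derivative is at most $\Lambda$. By \eqref{LK}, its first derivative is at most $\Lambda K^{-1/16}\leq K_{n+1}^{-1/20}$. This gives the bound on the imaginary part.

The function $\mathcal I$ is increasing, with $\mathcal I(0)=0$ and $\mathcal I'(0)=1/2$. At infinity, $1-\mathcal I(x)=O(1/x)$ and $\mathcal I'(x)=O(1/x^2)$. For $\rho\leq r/2$, either $\mathcal I(G\rho)\geq3/4$ or $\mathcal I(G\rho)\geq G\rho/C$. In both cases $\Re M^+(\rho)\geq4\rho/3$. On $[r/2,3]$, we have $|\partial_\rho\Re M^+|\leq1/2$. So $\Re M^+$ has a single positive fixed point $r^+\in(r/2,1]$, and $\gamma^+\geq1/6$. By \eqref{bessel}, $r^+=r+O(n^{-3})$, which is at least $r_*+1/(n+1)$.

\paragraph{Condition H4.} Let $|z|=r^+$ and $\ell^+=K_{n+1}^{1/10}T^+$. Then $g=Gr^+$ and $K^{1/10}D\leq\ell^+\leq\Lambda K^{1/10}D\leq L^3$. Denote by $\Sigma$ the sum in {\bf H4} for the new triple, without its normalizing factor. Put $\Psi_j=\Phi_{t_1+jb}$, for the indices $j$ with $t_1+jb<\ell^+$. By \eqref{sum}, \eqref{bessel} and Lemma \ref{attr},
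$$\Sigma=|\alpha|r\,b\sum_j\sin\Psi_j+O(\Lambda D).$$
The solution of $\mathcal L\chi=\sin$ satisfies
$$\chi'(\vartheta)=\frac2g\Big(\frac{e^{-g\cos\vartheta}}{I_0(g)}-1\Big),\qquad
\varpi(\chi'^2)=\frac4{g^2}\big(1-I_0(g)^{-2}\big).$$
Let $X_j$ be $\chi(\Psi_{j+1})-\chi(\Psi_j)$ minus its conditional mean. By \eqref{ito},
$$\Sigma=-|\alpha|rD\sum_jX_j+O(\Lambda D).$$
By Lemma \ref{diff}, the conditional variance of $X_j$ is $(b/D)(\chi'(\Psi_j)^2+O(\Lambda K^{-1/8}))$. Apply \eqref{erg} to $\chi'^2$, and use $D\leq K^{-1/20}\sqrt{D\ell^+}$. We obtain
$$\|\Sigma\|_2=\frac{2|\alpha|r}{Gr^+}\sqrt{D\ell^+}\,\big(1+O(\Lambda K^{-1/20})\big).$$
With \eqref{cplus}, the factor $G$ cancels:
$$S^+=\mathcal N\,\frac r{r^+}\big(1+O(\Lambda K^{-1/20})\big)=\mathcal N\big(1+O(n^{-3})\big).$$
Lemma \ref{size} gives $|\log S^+|\leq C_*-1/n+O(n^{-3})\leq C_*-1/(n+1)$. \qed

\subsection{End of the proofs of Theorems \ref{rot} and \ref{cyc}}

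\paragraph{The coefficients.} Start from Lemma \ref{base} at level $n_0$ and iterate Proposition \ref{step}. Index all the quantities by their level, and set
$$a_k=\sum_{n\geq n_0}L_n^{-1}\Re\big(c_nq_n^{k-1}e_k\big).$$
Constants may now depend on $B$ and $n_0$. We have $2L_n\leq L_{n+1}\leq K_{n+1}^3L_n$, so $K_n\leq C(\log L_n)^C$. Moreover,
$$L_n^{-3/2}\leq|c_n|/L_n\leq K_nL_n^{-3/2}.$$
Consequently,
$$|a_k|\leq C\sum_n(\log L_n)^CL_n^{-3/2}e^{-2k/(3L_n)}\leq Ck^{-3/2}\log^C(k+2).$$
In Case I, each term of the series is positive and decreasing in $k$. For $L_{n-1}<k\leq L_n$, the $n$-th term is at least $L_n^{-3/2}/4$. This gives the lower bound in Theorem \ref{rot}.

\paragraph{Long-range order.} Take any stationary solution with these coefficients, and put
$$Z_t^n=L_n^{-1}\sum_{k\geq1}q_n^{k-1}\eta_{t-k}.$$
Then $|Z_t^n|\leq3/2$, and the parameter at time $t$ is $\sum_n\langle c_nZ_t^ne_t\rangle$. The terms of index at most $n$ form the filter of level $n+1$. The others add up to $\langle c_{n+1}z_te_t\rangle$, where $|z_t|\leq3$ and $|z_t-z_0|\leq Ct/L_{n+1}$.

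By Lemma \ref{pert}, the law of the first $T_{n+1}$ observations, given the past, is within $C(n+1)^8/K_{n+1}$ of the forced model of level $n+1$ with amplitude $z_0$. The law of $|Z_t^n|$ does not depend on $t$. So point 2 of Proposition \ref{step} shows that $|Z_0^n|-r_n\to0$ in probability.

By the ergodic theorem, $W=\lim m^{-1}\sum_{t<m}\eta_t$ exists a.s.\ and in $L^2$. It is the spectral component of $h_0$ at frequency $\omega$. On the other hand,
$$\alpha_nZ_0^n=(1-q_n)\sum_{k\geq1}q_n^{k-1}e_kh_{-k}.$$
The transfer function of this filter is uniformly bounded, and it converges pointwise to the indicator of the frequency $\omega$. Hence $\alpha_nZ_0^n\to W$ in $L^2$. It follows that $r_n$ converges to some $w\geq r_*$, and that $|W|=w$ a.s.\ for every stationary solution.

In Case I, $W=\E h(Y_0)$ for an ergodic solution. Such a solution exists by Proposition \ref{uniq}, and its rotations are ergodic solutions too. This completes the proof of Theorem \ref{rot}.

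In Case II, the shift multiplies $W$ by $e^{i\omega}$. This excludes weak mixing. Since $\omega/2\pi$ is irrational, it also forces $W$ to be uniform on its circle. This proves the first point of Theorem \ref{cyc}.

\paragraph{Uncountably many ergodic solutions.} Consider the model in the second point of Theorem \ref{cyc}. In any stationary solution, the even and odd subsequences are stationary solutions of the previous model. Let $W_0$ and $W_1$ be their limits. The shift maps $(W_0,W_1)$ to $(W_1,e^{i\omega}W_0)$. So $W_0W_1$ is a nonzero eigenfunction with eigenvalue $e^{i\omega}$, and the solution is not weakly mixing.

Conversely, interlace two independent copies of a stationary solution of the previous model. This gives a stationary solution of the new one, for which
$$\lim_{m\to\infty}\Big|\frac1m\sum_{t<m}h_te^{-i\omega t/2}\Big|=\frac12\big|W_0+e^{-i\omega/2}W_1\big|.$$
This variable is shift invariant. Its law has no atom, because $W_0$ and $W_1$ are independent and uniform on a circle. It therefore takes uncountably many values on the ergodic components which are solutions. For each such component, its square is the spectral mass of $(h_t)$ at $\omega/2$. Components with different values thus have different autocovariance functions. \qed

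\begin{thebibliography}{99}
\bibitem{BCJO} N. Berger, D. Conache, A. Johansson and A. \"Oberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891, 2023.
\bibitem{BHS} N. Berger, C. Hoffman and V. Sidoravicius. Non-uniqueness for specifications in $\ell^{2+\epsilon}$. \emph{Ergodic Theory Dynam. Systems} 38, 2018.
\bibitem{BK} M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. \emph{Israel J. Math.} 84, 1993.
\bibitem{DC} Z. Ding and Z. Cai. Memory-driven topological defects and unconventional long-range order. arXiv:2609.02586, 2026.
\bibitem{FT} G. Franchi and L. Truquet. Time series models on compact spaces, with an application to dynamic modeling of relative abundance data in Ecology. arXiv:2302.00519, 2023.
\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb and B. Simon. Phase transitions and reflection positivity. I. \emph{Comm. Math. Phys.} 62, 1978.
\bibitem{GGT} C. Gallesco, S. Gallo and D. Y. Takahashi. Characterization of the stability of chains associated with $g$-measures. arXiv:1410.8241, 2014.
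\bibitem{GRP} D. Goldobin, M. Rosenblum and A. Pikovsky. Controlling oscillator coherence by delayed feedback. \emph{Phys. Rev. E} 67, 2003.
\bibitem{Guck} J. Guckenheimer. Isochrons and phaseless sets. \emph{J. Math. Biol.} 1, 1975.
\bibitem{HS} A. Hammond and S. Sheffield. Power law P\'olya's urn and fractional Brownian motion. \emph{Probab. Theory Related Fields} 157, 2013.
\bibitem{Hulse} P. Hulse. An example of non-unique $g$-measures. \emph{Ergodic Theory Dynam. Systems} 26, 2006.
\bibitem{JO} A. Johansson and A. \"Oberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.} 10, 2003.
\bibitem{JOP} A. Johansson, A. \"Oberg and M. Pollicott. Unique Bernoulli $g$-measures. \emph{J. Eur. Math. Soc.} 14, 2012.
\bibitem{KN} L. Kuipers and H. Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.
\bibitem{Kurtz} T. G. Kurtz. Semigroups of conditioned shifts and approximation of Markov processes. \emph{Ann. Probab.} 3, 1975.
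\bibitem{NG} R. M. Nisbet and W. S. C. Gurney. \emph{Modelling Fluctuating Populations}. Wiley, 1982.
\bibitem{Pfister} C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. \emph{Comm. Math. Phys.} 79, 1981.
\end{thebibliography}

\end{document}
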